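# One Logarithm from Classical to Quantum: Order-Optimal Continuity Bounds for Functions of Energy-Constrained States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Datta and Jabbour introduced an approximation scheme for bounding $\|f(\rho)-f(\sigma)\|_1$ on energy-constrained states. We determine, up to absolute constants, how far such bounds can be improved. We allow any Hamiltonian with an ordered eigenbasis and any energy threshold at or above its second eigenvalue. For every continuous $f$, the optimal quantum bound at trace distance $\varepsilon$ is at most a constant times the optimal classical bound at distance $\varepsilon\log(e/\varepsilon)$. An explicit Lipschitz function shows that this logarithm is necessary for a single bosonic mode. For every concave modulus of continuity, we give a variational formula for the optimal bound over the corresponding function class, and one function that attains it for all such Hamiltonians, energies and distances. We also show that a state has Shirokov's FA-property exactly when $\operatorname{Tr}(\rho\log^2\rho)<\infty$.

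## I. Introduction

An energy constraint restores the continuity that the von Neumann entropy loses in infinite dimensions [3]. Winter [4] made this quantitative. Becker, Datta and Jabbour [1], later joined by Shirokov [2], found the tight bound. Their proof solves the classical problem and then passes to quantum states at no cost, because the entropy depends only on eigenvalues.

**Functions of states.** That passage is unavailable for another quantity studied in [1], the norm $\|f(\rho)-f(\sigma)\|_1$. Theorem 7 of [1] bounds it, for $f$ with a given modulus of continuity $\omega$, by combining an energy cut-off with operator estimates of Aleksandrov and Peller [5], [6]. The result involves the rank of the cut-off, and no lower bound is given. We ask what the true order is, and how much it exceeds that of the classical quantity $\|f(p)-f(q)\|_{\ell^1}$.

For the number operator with energy threshold $E\ge1$ and trace distance $\varepsilon\le1/4$, the worst case over each class has the following order.

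| Class of $f$ | Classical | Quantum |
|---|---|---|
| Lipschitz | $\varepsilon$ | $\varepsilon\log\frac1\varepsilon$ |
| Almost Lipschitz (the class of $-x\log x$) | $\varepsilon\log\frac E\varepsilon$ | $\varepsilon\log\frac1\varepsilon\,\log\frac E\varepsilon$ |
| $\alpha$-Hölder, $\frac12<\alpha<1$ | $E^{1-\alpha}\varepsilon^{2\alpha-1}$ | $E^{1-\alpha}\varepsilon^{2\alpha-1}$ |

**Earlier operator estimates.** Lipschitz functions need not be Lipschitz in trace norm [8], [9]. The closest upper bound is the weak-type inequality conjectured by Nazarov and Peller [10] and proved by Caspers, Potapov, Sukochev and Zanin [11]. Summing it costs the logarithm of a rank. For Lipschitz $f$ and the number operator this gives $O(\varepsilon\log(E/\varepsilon))$, which diverges as the constraint is removed. We apply it only between comparable eigenvalues and treat the remaining terms separately. The resulting loss is independent of the dimension, the Hamiltonian and the energy. The last row of the table can also be deduced from the singular value estimates in [6].

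The closest lower bound that we know in the literature is in operator norm, where [7] constructs a bounded Lipschitz function with modulus at least $c\,\delta\sqrt{\log(2/\delta)}$. Our example gains a full logarithm in trace norm while respecting normalisation and the energy constraint. It alternates signs across scales, an idea familiar from martingale transforms on $L^1$ and from Riesz-product proofs of Ornstein's non-inequality [13].

**FA-property.** Shirokov [14] asked whether every state of finite entropy has his finite-dimensional approximation (FA) property, and [1, Theorem 8] gave counterexamples. A simple criterion for the property was left open in [15]. We supply one.

**Summary of results and layout.** Section II fixes the setting, including the standing assumption on the energy threshold.

- *Classical to quantum:* Theorem 1 in Section III-B transfers any classical continuity bound to quantum states, at the price of one logarithm.
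- *Optimal bounds:* Theorem 2 in Section III-C gives matching upper and lower bounds for every concave modulus.
- *One bosonic mode:* Corollary III.4 proves the table and shows that the logarithm in Theorem 1 is necessary.
- *FA-property:* Theorem 3 in Section III-E characterises the states that have it.

## II. Mathematical preliminaries

**Notation.** Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such constants. Singular values $s_r(X)$ and eigenvalues $\lambda_k(\rho)$ are in non-increasing order, starting at index $1$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$, and the latter may be infinite.

### A. Energy constraints

Let $(|k\rangle)_{k\ge1}$ be an orthonormal basis of $\mathcal H$, where $2\le\dim\mathcal H\le\infty$. Throughout, we assume
$$\hat H=\sum_k h_k|k\rangle\langle k|,\qquad 0=h_1\le h_2\le\cdots,\qquad E\ge h_2 .$$
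This covers every Hamiltonian with compact resolvent and ground energy zero. It includes the number operator, $h_k=k-1$, and the unconstrained case $\hat H=0$. Let $\mathcal S_E$ be the set of states with $\operatorname{Tr}(\hat H\rho)\le E$. Ky Fan's principle gives
$$\sum_k h_k\lambda_k(\rho)\le\operatorname{Tr}(\hat H\rho).\tag{2.1}$$

Functions $f:[0,1]\to\mathbb R$ are continuous, normalised by $f(0)=0$, and extended by constants outside $[0,1]$. The optimal quantum continuity bound is
$$\Omega_f(\varepsilon)=\sup\Big\{\|f(\rho)-f(\sigma)\|_1:\ \rho,\sigma\in\mathcal S_E,\ \tfrac12\|\rho-\sigma\|_1\le\varepsilon\Big\}.$$
Its classical counterpart $\Omega_f^{\rm cl}(\varepsilon)$ is the same supremum over states diagonal in $(|k\rangle)$. Subdividing the segment from $\rho$ to $\sigma$ shows that
$$\Omega_f(t\varepsilon)\le\lceil t\rceil\,\Omega_f(\varepsilon),\qquad \Omega^{\rm cl}_f(t\varepsilon)\le\lceil t\rceil\,\Omega^{\rm cl}_f(\varepsilon).\tag{2.2}$$

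We use two elementary operations.

*Completion.* Let $A,B\ge0$ be supported on $|1\rangle^\perp$, with traces at most $1$ and energies at most $E$. Placing the missing weight on $|1\rangle$ gives states in $\mathcal S_E$ at trace distance at most $\|A-B\|_1$. Hence
$$\|f(A)-f(B)\|_1\le\Omega_f(\|A-B\|_1).\tag{2.3}$$
For diagonal $A,B$ the same holds with $\Omega_f^{\rm cl}$.

*Truncation.* Let $A,B$ retain the $n$ largest eigenvalues of $\rho,\sigma$. They act on a common finite-dimensional space. As $n\to\infty$, we have $\|A-B\|_1\to\|\rho-\sigma\|_1$, and $f(A)-f(B)\to f(\rho)-f(\sigma)$ in operator norm. The trace norm is lower semicontinuous, so bounds that are uniform in $n$ pass to $\rho,\sigma$.

### B. Moduli of continuity

The modulus of continuity of $f$ on an interval is $w(t)=\sup_{|x-y|\le t}|f(x)-f(y)|$. It is non-decreasing and subadditive.

A *concave modulus* is a continuous, concave, non-decreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Then $\psi(t)=\omega(t)/t$ is non-increasing. Let $\Lambda^1_\omega$ be the set of $f$ with $|f(x)-f(y)|\le\omega(|x-y|)$. The three classes in the table correspond to $t$, $\omega_{\rm AL}(t)$ and $t^\alpha$. Here $\omega_{\rm AL}(t)=-t\log t$ for $t\le1/e$, and it is constant afterwards.

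### C. Analytical background

We use one deep result [11, Theorem 5.3]. For Hermitian matrices $D,V$ and Lipschitz $g:\mathbb R\to\mathbb R$,
$$r\,s_r([g(D),V])\le C\|g'\|_\infty\|[D,V]\|_1\qquad(r\ge1).\tag{2.4}$$

**Lemma II.1.** *Let $A,B$ be Hermitian matrices with spectra in a compact interval on which $f$ has modulus of continuity $w$. If $\|U\|\le1$, then*
$$s_r\big(f(A)U-Uf(B)\big)\le C\,w\big(\|AU-UB\|_1/r\big).$$

*Proof.* Extend $f$ by constants outside the interval, and put $t=\|AU-UB\|_1/r$. The case $t=0$ is trivial. Otherwise $g(x)=t^{-1}\int_0^tf(x+u)\,du$ satisfies $|f-g|\le w(t)$ and $|g'|\le w(t)/t$. Apply (2.4) to $D=A\oplus B$ and $V=\begin{pmatrix}0&U\\U^*&0\end{pmatrix}$. This gives $s_r(g(A)U-Ug(B))\le Cw(t)$. Replacing $g$ by $f$ changes the operator by at most $2w(t)$ in norm. ∎

The next lemma is a variant of the Davis–Kahan $\sin\theta$ theorem [12], in which part of the perturbation is measured by its rank.

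**Lemma II.2.** *Let $P,Q$ be spectral projections of matrices $A,B\ge0$, respectively. Suppose $A\ge a>0$ on the range of $P$, and $B\le a/2$ on the range of $Q$. If $A-B=Y'+Y''$, then*
$$a\|PQ\|_1\le2a\operatorname{rank}Y'+2\|PY''Q\|_1 .$$

*Proof.* Let $U=PQ$ and $r=\operatorname{rank}Y'$. Since $AU=PY'Q+(UB+PY''Q)$,
$$a\,s_{l+r}(U)\le s_{l+r}(AU)\le s_l(UB+PY''Q).$$
Summing over $l\ge1$ and using $\|U\|\le1$ gives $a(\|U\|_1-r)\le\frac a2\|U\|_1+\|PY''Q\|_1$. ∎

## III. Main results

### A. A dyadic decomposition

Both upper bounds rest on one decomposition. Let $A,B\ge0$ be matrices and let
$$Y=A-B=\sum_\nu\pm s_\nu|u_\nu\rangle\langle u_\nu|,\qquad \|Y\|_1\le\varepsilon,$$
where $s_\nu>0$ and the $u_\nu$ are orthonormal. Put $Z=f(A)-f(B)$.

For $j\in\mathbb Z$ let $a_j=2^{-j}\varepsilon$, and let $P_j,Q_j$ be the spectral projections of $A,B$ for $[a_j,2a_j)$. Write $\tilde Q_j=Q_{j-1}+Q_j+Q_{j+1}$, and define $\tilde P_j$ likewise. Set
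$$n_j=\operatorname{rank}P_j,\qquad p_j=n_ja_j,\qquad \varepsilon_j=\|P_jY\tilde Q_j\|_1,\qquad q_j=a_j\|P_j(1-\tilde Q_j)\|_1\le p_j .$$
Define $q_j'$ like $q_j$, with $A$ and $B$ exchanged. Let $w_j$ be the modulus of continuity of $f$ on $[0,4a_j]$. Terms with $n_j=0$ are omitted wherever we divide by $n_j$.

The pinching inequality gives
$$\sum_j\|P_jYQ_{j+d}\|_1\le\varepsilon\quad(d\in\mathbb Z),\qquad\text{and hence}\qquad\sum_j\varepsilon_j\le3\varepsilon .\tag{3.1}$$

**Proposition III.1.** *Let $J\in\mathbb Z$, and let $P,Q$ be the spectral projections of $A,B$ for $[0,2a_J)$. Then*
$$\|PZQ\|_1\le C\sum_{j\ge J}\sum_{r=1}^{n_j}w_j\big(\min\{\varepsilon_j/r,a_j\}\big)+2\sum_{j\ge J}\frac{w_j(a_j)}{a_j}(q_j+q_j').\tag{3.2}$$
*Moreover, for any numbers $K_j\ge1$ there are $\gamma_j\in[0,p_j]$ such that*
$$q_j\le\gamma_j+2\sum_{\nu:\ a_j/K_j<s_\nu\le a_j}s_\nu\|P_ju_\nu\|,\qquad \sum_j\gamma_j\le5\varepsilon+2\sum_j\frac{p_j}{K_j}.\tag{3.3}$$

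*Proof.* Since $f(0)=0$ and $\sum_jP_j\tilde Q_j=\sum_j\tilde P_jQ_j$,
$$Z=\sum_jP_jZ\tilde Q_j+\sum_jf(A)P_j(1-\tilde Q_j)-\sum_j(1-\tilde P_j)Q_jf(B).$$
Multiplying by $P$ on the left and $Q$ on the right removes all terms with $j<J$.

The operator $P_jZ\tilde Q_j$ has rank at most $n_j$. Lemma II.1, applied to $AP_j$, $B\tilde Q_j$ and $U=P_j\tilde Q_j$, bounds its $r$-th singular value by
$$Cw_j(\varepsilon_j/r)\le4Cw_j(\min\{\varepsilon_j/r,a_j\}).$$
In the other two sums we use $|f|\le2w_j(a_j)$ on $[0,2a_j]$. This proves (3.2).

For (3.3), write $1-\tilde Q_j=\sum_{d\ge2}Q_{j-d}+R_j$, where $R_j$ is the spectral projection of $B$ for $[0,a_j/2)$. Lemma II.2, with $A,B$ exchanged and $Y'=0$, gives
$$v_j:=a_j\sum_{d\ge2}\|P_jQ_{j-d}\|_1\le\sum_{d\ge2}2^{1-d}\|P_jYQ_{j-d}\|_1 .$$
Thus $\sum_jv_j\le\varepsilon$ by (3.1).

Next apply Lemma II.2 to $P_j$ and $R_j$. Take $Y'$ to consist of the terms of $Y$ with $s_\nu>a_j$, and let $r_j$ be their number. The terms with $s_\nu\le a_j/K_j$ contribute at most $n_ja_j/K_j$ to $\|P_jY''\|_1$. Therefore
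$$a_j\|P_jR_j\|_1\le2a_jr_j+\frac{2p_j}{K_j}+2\sum_{\nu:\ a_j/K_j<s_\nu\le a_j}s_\nu\|P_ju_\nu\| .$$
Finally, $\sum_ja_jr_j=\sum_\nu\sum_{j:\,a_j<s_\nu}a_j\le2\varepsilon$. So (3.3) holds with $\gamma_j=\min\{p_j,\ v_j+2a_jr_j+2p_j/K_j\}$. ∎

### B. Lifting classical bounds to quantum states

**Theorem 1 (Classical-to-quantum transfer).** *Let $\hat H$ and $E\ge h_2$ be as in Section II-A. For every continuous $f$ and every $0<\varepsilon\le1$,*
$$\Omega_f(\varepsilon)\le C\,\Omega_f^{\rm cl}\big(\varepsilon\log(e/\varepsilon)\big)\le2C\log(e/\varepsilon)\,\Omega_f^{\rm cl}(\varepsilon).$$
*In particular, if $f$ is $1$-Lipschitz, then all states with $\frac12\|\rho-\sigma\|_1\le\varepsilon$ satisfy $\|f(\rho)-f(\sigma)\|_1\le C\varepsilon\log(e/\varepsilon)$, without any energy constraint.*

*Proof.* The second inequality follows from (2.2), and the last assertion is the case $\hat H=0$. For the first inequality put $\eta=\varepsilon\log(e/\varepsilon)$. By (2.2), it suffices to treat $\rho,\sigma\in\mathcal S_E$ with $\|\rho-\sigma\|_1\le\varepsilon/2$. We pass to truncations $A,B$ with $\|A-B\|_1\le\varepsilon$.

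Apply Proposition III.1 with $K_j=1/\varepsilon$, and with $J$ so negative that $P=Q=1$. We have $\sum_jp_j\le1$, and each $\nu$ occurs in (3.3) for at most $1+\log_2(1/\varepsilon)$ values of $j$. Hence $\sum_jq_j\le C\eta$. Also,
$$\sum_{r=1}^{n_j}\min\{\varepsilon_j/r,a_j\}\le\int_0^{n_j}\min\{\varepsilon_j/r,a_j\}\,dr\le\varepsilon_j\Big(1+\log_+\frac{p_j}{\varepsilon_j}\Big)\le\varepsilon_j\log\frac e\varepsilon+\varepsilon p_j .$$
The sum of the right-hand side over $j$ is at most $4\eta$. Since $q_j/n_j\le a_j$, subadditivity gives
$$\frac{w_j(a_j)}{a_j}\,q_j\le2n_jw_j(q_j/n_j).$$

Write $\lambda_k=\lambda_k(\rho)$. For each non-zero eigenvalue retained in $A$, let $j(k)$ be its dyadic index. By the estimates above, the first sum in (3.2) and the sum involving $q_j$ are each bounded by a constant times a finite sum
$$\sum_kw_{j(k)}(t_k)\qquad\text{with}\qquad\sum_kt_k\le C\eta .\tag{3.4}$$
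The sum involving $q'_j$ has the same form for $\sigma$.

To bound (3.4), choose $\xi_k,\xi_k'\in[0,\min\{1,4\lambda_k\}]$ with
$$|\xi_k-\xi_k'|\le t_k,\qquad |f(\xi_k)-f(\xi_k')|=w_{j(k)}(t_k).$$
We distribute these numbers among eleven pairs of diagonal operators.

- For each $k\le7$, place $\xi_k$ and $\xi'_k$ on the level $|2\rangle$. The energies are at most $h_2\le E$.
- For each $b\in\{0,1,2,3\}$, place $\xi_{4m+b}$ and $\xi'_{4m+b}$ on $|m\rangle$, for all $m\ge2$. These entries are at most $\lambda_{4m-3}+\dots+\lambda_{4m}$, and $h_m\le h_{4m-3}$. So the traces are at most $1$, and the energies are at most $E$ by (2.1).

By (2.3), the sum (3.4) is at most $11\,\Omega_f^{\rm cl}(C\eta)$. An application of (2.2) finishes the proof. ∎

### C. The optimal bound for a given modulus of continuity

For a concave modulus $\omega$, define
$$\Phi_k(\delta,\lambda)=\sum_{i=1}^k\frac{\omega(\min\{i\delta,\lambda\})}{i^2},\qquad M_\rho(\varepsilon)=\sup_{\delta_k\ge0,\ \sum_k\delta_k\le\varepsilon}\ \sum_k\Phi_k\big(\delta_k,\lambda_k(\rho)\big).$$
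The term $i=1$ is the classical cost of moving an eigenvalue by $\delta$. The terms $i\ge2$ account for non-commutativity. They are limited both by the size of the eigenvalue and by its position $k$.

The function $\Phi_k(\delta,\lambda)$ is non-decreasing in $k,\delta,\lambda$ and jointly concave in $(\delta,\lambda)$. Its summands are non-increasing in $i$. Consequently
$$\Phi_k/k\ \text{ is non-increasing in }k,\qquad M_\rho(t\varepsilon)\le tM_\rho(\varepsilon)\quad(t\ge1).\tag{3.5}$$

**Theorem 2 (Optimal continuity bound).** *Let $\omega$ be a concave modulus.*

*(a) For all $f\in\Lambda_\omega^1$ and all states with $\frac12\|\rho-\sigma\|_1\le\varepsilon$,*
$$\|f(\rho)-f(\sigma)\|_1\le C\big(M_\rho(\varepsilon)+M_\sigma(\varepsilon)\big).$$

*(b) There is a function $f_\omega\in\Lambda^1_\omega$, depending only on $\omega$, such that for every $\hat H$ as in Section II-A, every $E\ge h_2$ and every $\varepsilon>0$,*
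$$\Omega_{f_\omega}(\varepsilon)\asymp\sup_{f\in\Lambda^1_\omega}\Omega_f(\varepsilon)\asymp\sup_{\rho\in\mathcal S_E}M_\rho(\varepsilon).$$
*The constants are absolute, and infinite values are allowed.*

*Proof of (a).* By truncation and (3.5), it suffices to prove $\|Z\|_1\le C(M_A+M_B)$ in the setting of Section III-A, where $M_A=M_A(\varepsilon)$. Note that $w_j\le\omega$.

We begin with a scalar estimate. Let $\phi(t)=\omega(\min\{t,a\})$. Both $\phi(n\delta/r)$ and $\phi(u\delta)/u^2$ are non-increasing, in $r$ and $u$ respectively. The substitution $u=n/r$ and (3.5) therefore give
$$\sum_{r=1}^n\phi(n\delta/r)\le\phi(n\delta)+n\int_1^n\frac{\phi(u\delta)}{u^2}\,du\le2n\Phi_n(\delta,a)\le4\sum_{k=1}^n\Phi_k(\delta,a).\tag{3.6}$$

*Step 1: eigenvalues at least $\varepsilon$.* Take $J=1$, so that $P,Q$ correspond to $[0,\varepsilon)$. Let $n=\operatorname{rank}(1-P)$. Lemma II.1 with $U=1$, followed by (3.6) with $a=n\delta=\varepsilon$, gives
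$$\|(1-P)Z\|_1\le C\sum_{r\le n}\omega(\varepsilon/r)\le CM_A .$$
Likewise $\|Z(1-Q)\|_1\le CM_B$. It remains to bound the right-hand side of (3.2).

*Step 2: comparable eigenvalues.* Assign $\delta_k=\varepsilon_j/n_j$ to each eigenvalue of $A$ in $[a_j,2a_j)$. By (3.1), (3.6) and the monotonicity of $\Phi_k$, the first sum in (3.2) is at most $4M_A(3\varepsilon)\le12M_A$.

*Step 3: separated eigenvalues.* By symmetry, we need only show that $\sum_{j\ge1}\psi(a_j)q_j\le CM_A$. We use (3.3) with
$$\kappa_j=\frac1\varepsilon\sum_{l\ge j}p_l,\qquad K_j=\max\{1,\kappa_j\}^2 .$$
Since $p_j=\varepsilon(\kappa_j-\kappa_{j+1})$,
$$\sum_j\frac{p_j}{K_j}\le\varepsilon\int_0^\infty\frac{dx}{\max\{1,x\}^2}=2\varepsilon .$$
Thus $\sum_j\gamma_j\le9\varepsilon$. As $\gamma_j/n_j\le a_j$, it follows that
$$\sum_j\psi(a_j)\gamma_j\le\sum_jn_j\,\omega(\gamma_j/n_j)\le M_A(9\varepsilon)\le9M_A .$$

For the remaining term in (3.3), we claim that
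$$M_A\ge\frac\varepsilon2\,\psi(a_j)\sum_{1\le i\le\kappa_j}\frac1i\qquad\text{whenever }j\ge1\text{ and }\kappa_j>1.\tag{3.7}$$
Set $\delta_k=a_l/\kappa_j$ if $\lambda_k(A)\in[a_l,2a_l)$ with $l\ge j$, and $\delta_k=0$ otherwise. Then $\sum_k\delta_k=\varepsilon$ and $\delta_k\le\varepsilon/(2\kappa_j)$. For $i\le\kappa_j$ we therefore have $\sum_{k\ge i}\delta_k\ge\varepsilon/2$. We also have $i\delta_k\le\min\{\lambda_k(A),a_j\}$. Hence, for $k\ge i$, the $i$-th summand of $\Phi_k$ is at least $\psi(a_j)\delta_k/i$. Summing over $k$ and $i$ proves (3.7).

Now fix $\nu$, and consider the $j\ge1$ with $a_j/K_j<s_\nu\le a_j$. The integers $d_j=\lfloor\log_2(a_j/s_\nu)\rfloor\ge0$ are distinct, and $\kappa_j^2>2^{d_j}$. So (3.7) gives
$$\psi(a_j)\le\frac{CM_A}{\varepsilon(1+d_j)} .$$
Summing over these $j$ by the Cauchy–Schwarz inequality,
$$\sum_j\psi(a_j)\|P_ju_\nu\|\le\frac{CM_A}\varepsilon\Big(\sum_{d\ge0}\frac1{(1+d)^2}\Big)^{1/2}\Big(\sum_j\|P_ju_\nu\|^2\Big)^{1/2}\le\frac{CM_A}{\varepsilon}.$$
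Multiply by $s_\nu$ and sum over $\nu$. Since $\sum_\nu s_\nu\le\varepsilon$, this proves (a). ∎

**The extremal function.** Consider the Cantor set of points $x=\sum_{l\ge1}x_l4^{-l}$ with $x_l\in\{0,1\}$. On it, define
$$g(x)=\sum_{l\ge1}(-1)^lx_lb_l,\qquad b_l=\omega(4^{-l})-\omega(4^{-l-1}).$$
If $x$ and $y$ first differ in digit $l$, then
$$\tfrac23\,4^{-l}\le|x-y|\le\tfrac43\,4^{-l},\qquad|g(x)-g(y)|\le\omega(4^{-l})\le\tfrac32\,\omega(|x-y|).\tag{3.8}$$
McShane's formula $f_\omega(x)=\inf_y\{\frac23g(y)+\omega(|x-y|)\}$, with $y$ ranging over the Cantor set, therefore extends $\frac23g$ to a function in $\Lambda^1_\omega$. For $\omega(t)=t$, this function reads the base-$4$ digits of a Cantor point in base $-4$ and halves the result.

**Lemma III.2.** *Let $m>L\ge0$ be integers, $t=4^{-m}$ and $n=2^L$. There are $n\times n$ matrices $0\le A,B\le\frac43\,4^Lt$ with*
$$\|A-B\|_1\le nt,\qquad\|f_\omega(A)-f_\omega(B)\|_1\ge c\,nt\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{j=0}^L\psi(4^jt).$$

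*Proof.* All spectra below lie in the Cantor set, so we may work with $g$.

Suppose first that $\Sigma\le2\psi(t)$, which includes the case $L=0$. Let $z_0$ and $z_1$ be the sums of $4^{-l}$ over even and odd $l>m$, respectively. Both are at most $t/3$, and
$$g(z_0)-g(z_1)=\omega(t/4)\ge t\psi(t)/4.$$
One of them, $z$, therefore has $|g(z)|\ge t\Sigma/16$. Take $A=z\mathbb 1$ and $B=0$.

Now suppose $\Sigma>2\psi(t)$. Index a basis of $\mathbb C^n=(\mathbb C^2)^{\otimes L}$ by the Cantor points whose non-zero digits lie in $I=\{m-L,\dots,m-1\}$. Let $A=\operatorname{diag}(x)$, and for $x\ne y$ put
$$\Delta_{xy}=\frac{g(x)-g(y)}{x-y}.$$

*A test matrix.* For $l\in I$, each $x$ first differs in digit $l$ from exactly $2^{m-1-l}$ points $y$. Let $T_l$ have entry $2^{-(m-1-l)}$ at those pairs and zero elsewhere. Then
$$T_l=\mathbb 1\otimes\dots\otimes\mathbb 1\otimes F\otimes\Pi\otimes\dots\otimes\Pi,$$
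where $F$ is the bit flip in position $l$, and $\Pi$ projects onto the $+1$ eigenvector of the bit flip.

Take a product of bit-flip eigenvectors whose last eigenvalue $-1$ is in position $l_0$. On it, $T_l$ acts as $0$, $-1$ or $1$ according as $l<l_0$, $l=l_0$ or $l>l_0$. If no such position exists, every $T_l$ acts as $1$. Hence
$$W=\sum_{l\in I}(-1)^lT_l\qquad\text{satisfies}\qquad\|W\|\le2.$$

If $x,y$ first differ in digit $l$, then (3.8) gives
$$(-1)^l\Delta_{xy}\ge\tfrac34\,4^lb_l-\tfrac32\,4^l\sum_{l'\in I,\ l'>l}b_{l'} .$$
The rows of $T_l$ sum to one, $\sum_{l<l'}4^l\le4^{l'}/3$, and $4^lb_l=\psi(4^{-l})-\frac14\psi(4^{-l-1})$. Therefore
$$\frac1n\sum_{x\ne y}W_{xy}\Delta_{xy}\ge\frac14\sum_{l\in I}4^lb_l\ge\frac14\Big(\frac34\Sigma-\psi(t)\Big)\ge\frac\Sigma{16}.\tag{3.9}$$

*A rotation.* Let $X$ be the real antisymmetric matrix with entries $X_{xy}=1/(n(y-x))$ for $x\neq y$. Bounding its absolute row sums by (3.8),
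$$\|X\|\le\frac1n\sum_{l\in I}2^{m-1-l}\cdot\frac32\,4^l\le\frac3{4nt}.$$
The commutator $[X,A]$ has zero diagonal and off-diagonal entries $1/n$, so $\|[X,A]\|_1\le2$. The commutator $R=[X,g(A)]$ has zero diagonal and off-diagonal entries $\Delta_{xy}/n$. By (3.9),
$$\|R\|_1\ge\tfrac12\operatorname{Tr}(WR)\ge\Sigma/32.$$

Put $\tau=nt/2$ and $B=e^{\tau X}Ae^{-\tau X}$. Then $\|A-B\|_1\le2\tau=nt$, and
$$g(B)-g(A)=\int_0^\tau e^{sX}Re^{-sX}\,ds .$$
The integrand differs from $R$ by at most $2s\|X\|\|R\|_1$ in trace norm. Thus
$$\|g(B)-g(A)\|_1\ge\tau(1-\tau\|X\|)\|R\|_1\ge\frac{nt}2\cdot\frac58\cdot\frac\Sigma{32}.\qquad∎$$

**Lemma III.3.** *For every integer $N\ge1$, $\delta\ge0$ and $\lambda\in[0,1]$, there are $N\times N$ matrices $0\le A,B\le\lambda$ with*
$$\|A-B\|_1\le N\delta,\qquad\|f_\omega(A)-f_\omega(B)\|_1\ge cN\Phi_N(\delta,\lambda).$$

*Proof.* We may assume $0<\delta\le\lambda$, since $\Phi_N(\delta,\lambda)=\Phi_N(\min\{\delta,\lambda\},\lambda)$. Choose integers $L\ge0$ and $m$, with $t=4^{-m}$, such that
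$$4^L\le\min\{N,\lambda/\delta\}<4^{L+1},\qquad t\le\tfrac34\delta<4t .$$
Then $\frac43\,4^Lt\le\lambda\le1$, so $m>L$. Take the direct sum of $\lfloor N/2^L\rfloor\ge N/2^{L+1}$ copies of the pair in Lemma III.2, padded with zeros. It remains to check that $\Phi_N(\delta,\lambda)\le Ct\Sigma$.

For $0\le j\le L$, the summands of $\Phi_N$ with $4^j\le i<4^{j+1}$ total at most $2\delta\psi(4^j\delta)$. Summands with $i\ge4^{L+1}$ occur only if $\lambda<4^{L+1}\delta$. They then total at most $2\cdot4^{-L-1}\omega(\lambda)\le2\delta\psi(4^L\delta)$. Since $t\le\delta<\frac{16}3t$, we obtain $\Phi_N(\delta,\lambda)\le22\,t\Sigma$. ∎

*Proof of Theorem 2(b).* In view of (a), it suffices to prove
$$\Omega_{f_\omega}(\varepsilon)\ge c\sum_k\Phi_k(\delta_k,\lambda_k)$$
whenever $\rho\in\mathcal S_E$, $\lambda_k=\lambda_k(\rho)$ and $\sum_k\delta_k\le\varepsilon$. Put $\delta_k=\lambda_k=0$ for $k>\dim\mathcal H$.

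For each $N\in\{1,2,4,\dots\}$ with $2N\le\dim\mathcal H$, let $\bar\delta_N$ be the mean of $\delta_k$ over $2N\le k<4N$. Monotonicity, concavity and (3.5) give
$$\sum_{2N\le k<4N}\Phi_k(\delta_k,\lambda_k)\le2N\Phi_{4N}(\bar\delta_N,\lambda_{2N})\le8N\Phi_N(\bar\delta_N,\lambda_{2N}).$$
Place the pair from Lemma III.3 with parameters $(N,\bar\delta_N,\lambda_{2N})$ on the levels $N<k\le2N$. Let $A,B$ be the direct sums over $N$.

Both operators are dominated by $\sum_{k\ge2}\lambda_k|k\rangle\langle k|$. They therefore have trace at most $1$, and energy at most $E$ by (2.1). Moreover, $\|A-B\|_1\le\sum_NN\bar\delta_N\le\varepsilon$. By (2.3),
$$\Omega_{f_\omega}(\varepsilon)\ge c\sum_{k\ge2}\Phi_k(\delta_k,\lambda_k).$$

For the term $k=1$, place the pair with parameters $(1,\delta_1,\lambda_1)$ on $|2\rangle$ alone. This is admissible because $E\ge h_2$, and it gives $\Omega_{f_\omega}(\varepsilon)\ge c\Phi_1(\delta_1,\lambda_1)$. Averaging the two bounds completes the proof. ∎

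**Remark 1 (Finite dimensions).** If $\hat H=0$ and $\dim\mathcal H=D<\infty$, concavity and (3.5) give $\sup_\rho M_\rho(\varepsilon)\asymp D\,\Phi_D(\varepsilon/D,1/D)$. For Lipschitz functions and $\varepsilon\le1/4$, the optimal bound thus has order $\varepsilon\log\min\{D,1/\varepsilon\}$.

### D. The number operator

**Corollary III.4.** *Let $\hat H$ be the number operator, $E\ge1$ and $0<\varepsilon\le1/4$. The suprema of $\Omega_f^{\rm cl}(\varepsilon)$ and $\Omega_f(\varepsilon)$ over $f\in\Lambda_\omega^1$ have the orders listed in Section I. The constants are absolute in the first two rows and depend only on $\alpha$ in the third. In particular, Theorem 1 fails if $\varepsilon\log(e/\varepsilon)$ is replaced by any function that is $o(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* For $0<s\le1$, let $G(s)$ be the supremum of $\sum_k\omega(x_k)$ over $x_k\ge0$ with $\sum_kx_k\le s$ and $\sum_k(k-1)x_k\le E$. Choose $x_k=\frac12|\rho_{kk}-\sigma_{kk}|$ for diagonal states, and $x_k=\min\{i\delta_k,\lambda_k\}$ in the definition of $M_\rho$. This gives
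$$\Omega^{\rm cl}_f(\varepsilon)\le2G(\varepsilon),\qquad \sup_{\rho\in\mathcal S_E}M_\rho(\varepsilon)\le\sum_{i\ge1}\frac{G(\min\{i\varepsilon,1\})}{i^2}.\tag{3.10}$$

Let $N=\lceil E/s\rceil$. The indices $2^jN<k\le2^{j+1}N$ carry mass at most $2^{-j}s$. Jensen's inequality on these blocks and on $k\le N$ gives
$$G(s)\le2N\sum_{j\ge0}2^j\omega(4^{-j}s/N).$$
For the three moduli, this is at most $Cs$, $Cs\log(eE/s)$ and $C_\alpha E^{1-\alpha}s^{2\alpha-1}$, respectively. The classical upper bounds follow. The quantum upper bounds follow from Theorem 1 in the first two rows, and from Theorem 2(a) and (3.10) in the third.

For the classical lower bounds, take $f=\omega$ and $N=\lfloor E/\varepsilon\rfloor$. Starting from the ground state, move mass $\varepsilon$ evenly onto the levels $2,\dots,N+1$. This gives $N\omega(\varepsilon/N)$, which has the stated order in each row. It also gives the quantum lower bound in the third row.

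For the other two quantum lower bounds, take $N=\lfloor E/\sqrt\varepsilon\rfloor$. Let $\rho\in\mathcal S_E$ be diagonal with $\lambda_1=1-\sqrt\varepsilon$, and set
$$\lambda_k=\sqrt\varepsilon/N,\qquad\delta_k=\varepsilon/N\qquad(2\le k\le N+1).$$
If $i\le1/(2\sqrt\varepsilon)$, then at least $N/2$ of these indices satisfy $k\ge i$, and $i\delta_k\le\min\{\lambda_k,\varepsilon/E\}$. Therefore
$$M_\rho(\varepsilon)\ge\frac\varepsilon2\,\psi(\varepsilon/E)\sum_{1\le i\le1/(2\sqrt\varepsilon)}\frac1i\ge c\,\varepsilon\log(1/\varepsilon)\,\psi(\varepsilon/E).$$
Here $\psi(\varepsilon/E)$ equals $1$ in the first row and $\log(E/\varepsilon)$ in the second. Theorem 2(b) gives the required bounds.

Finally, for $\omega(t)=t$, the single function $f_\omega$ satisfies $\Omega_{f_\omega}^{\rm cl}(\eta)\le2\eta$ for all $\eta$, while $\Omega_{f_\omega}(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$. This proves the last assertion. ∎

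The second row describes the worst function in the class of $-x\log x$. It does not assert that $-x\log x$ itself loses the extra logarithm.

### E. The FA-property

A state with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ has the *FA-property* [14] if there are $g_k\ge0$ with
$$\sum_k\lambda_kg_k<\infty,\qquad\lim_{\beta\downarrow0}\ \beta\log\sum_ke^{-\beta g_k}=0 .$$
The argument of [1, Theorem 8] rules this out when $\lambda_k$ is eventually at least a positive multiple of $1/(k\log^3k)$. The following theorem locates the exact boundary. The implications (iii)⇒(ii)⇒(i) are due to Shirokov [15, Proposition 2 and Remark 2].

**Theorem 3.** *For a state $\rho$ with non-increasing eigenvalues $\lambda_k$, the following are equivalent:*

*(i) $\rho$ has the FA-property;*

*(ii) $\sum_k\lambda_k\log^2k<\infty$;*

*(iii) $\operatorname{Tr}(\rho\log^2\rho)<\infty$.*

*Proof.* Assume (i). Then $g_k\to\infty$. Rearranging $(g_k)$ in non-decreasing order does not increase $\sum_k\lambda_kg_k$, so we may assume that order. Then $\sum_le^{-\beta g_l}\ge ke^{-\beta g_k}$. Choosing $\beta=1/\log k$ gives
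$$1-\frac{g_k}{\log^2k}\le\beta\log\sum_le^{-\beta g_l}\longrightarrow0\qquad(k\to\infty).$$
Thus $g_k\ge\frac12\log^2k$ for all large $k$, which proves (ii).

Assume (ii). If $\lambda_k\ge k^{-4}$, then $\log^2\lambda_k\le16\log^2k$. Otherwise $\lambda_k\log^2\lambda_k\le C\sqrt{\lambda_k}\le Ck^{-2}$. This proves (iii). ∎

**Remark 2.** Remark 2 of [15] reports, without giving the argument, that (i) does not imply (ii). Theorem 3 contradicts that report for eigenvalues in non-increasing order. We have not seen the example to which it refers.

## IV. Conclusion and open questions

**Conclusion.** For energy thresholds $E\ge h_2$, every classical bound on $\|f(p)-f(q)\|_{\ell^1}$ holds for quantum states, up to an absolute constant, once $\varepsilon$ is replaced by $\varepsilon\log(e/\varepsilon)$. This replacement is optimal already for one bosonic mode. If only a concave modulus of continuity of $f$ is known, Theorem 2 gives the best possible order of the bound. The lossless passage from classical to quantum that underlies the entropy bounds of [1], [2] therefore fails for general operator functions, by exactly one logarithm in the worst case.

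**Future directions.**

1. Characterise the individual functions $f$ for which $\Omega_f\le C_f\,\Omega_f^{\rm cl}$.
2. Find the best constant in the Lipschitz case of Theorem 1.
3. Determine the optimal bound uniformly for $0<E<h_2$. Theorem 2(a) still applies there, but our lower bound uses $E\ge h_2$.
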